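\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A constant rank characterization of uniform error bounds\\ for disjunctive systems and generalized equations}
\author{Claude}
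\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} By Robinson's theorem, an affine system over a finite union of polyhedra has a local error bound whose constant depends neither on the solution nor on the right-hand side. We determine which nonlinear systems have this property near a given solution. The answer is a finite list of rank tests, the exposed constant rank condition (ECRC). If ECRC fails, the constants are unbounded. If it holds, the best constant is exactly that of the linearized system. We prove this for all $C^1$ disjunctive systems, and for generalized equations with a polyhedral multifunction and definable (for instance analytic) $C^1$ data. For disjunctive systems, ECRC is also equivalent to a uniform bound on M-multipliers, and to the preservation of M-stationarity under limits for all small right-hand sides. Both the RCPLD and the piecewise RCPLD of Xu and Ye imply ECRC, which settles their error bound question for smooth data. For variational inequalities we obtain a criterion in terms of faces, and a converse to the error bound of Luo and Tseng.

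\section{Introduction}
Let $\Phi:\R^d\to\R^p$ be continuously differentiable and let $\Gamma\subseteq\R^p$ be a disjunctive set, that is, a finite union of convex polyhedra. We study the disjunctive system
\begin{equation}\label{ds}
\Phi(x)-b\in\Gamma
\end{equation}
and, more generally, the generalized equation
\begin{equation}\label{ge}
\Phi(x)-b\in\Gamma(x),
\end{equation}
where the graph $\Omega$ of the multifunction $\Gamma(\cdot)$ is a disjunctive set. We write $\F(b)$ for the solution set and fix a point $\bar x\in\F(0)$. Mathematical programs with disjunctive constraints (MPDC) have feasible sets of the form (\ref{ds}). They include programs with equilibrium, vanishing and switching constraints (MPEC, MPVC, MPSC). Variational inequalities over polyhedra and KKT systems have the form (\ref{ge}).

Optimality conditions, exact penalties and convergence rates for these problems rest on the local error bound at a solution $z\in\F(b)$:
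\begin{equation}\label{eb}
d_{\F(b)}(x)\le\kappa\, d_{\Gamma(x)}(\Phi(x)-b)\quad\mbox{for all $x$ near $z$}.
\end{equation}
In two classical situations a single $\kappa$ serves all such pairs $(z,b)$ near $(\bar x,0)$. One is that $\Phi$ is affine, by the theorems of Hoffman \cite{hof} and Robinson \cite{rob}. The other is that there is no nonzero abnormal multiplier, by the Mordukhovich criterion \cite[Theorem 9.43]{rw}. We call this property the {\em uniform error bound}. As in Robinson's theorem, the neighborhood in (\ref{eb}) may depend on $(z,b)$. Gfrerer and Outrata \cite[Definition 2.8]{go} call it metric subregularity around a point. They characterize its strong version, in which all nearby solutions are isolated \cite[Section 6]{go}. We know of no finite criterion for nonisolated solutions, which are the rule for constraint systems.

The usual way to go beyond the two classical cases is a condition of constant rank type. For nonlinear programs, the relaxed constant positive linear dependence condition (RCPLD) gives an error bound at $\bar x$ \cite{ahss,gzl}. For MPEC the corresponding results need strict complementarity or an enhanced condition \cite{cl,gzl}. Xu and Ye \cite{xy} proposed two extensions to disjunctive systems. The first, MPDC-RCPLD, uses generators of the limiting normal cone and yields M-stationarity. The second, MPDC-PRCPLD, is imposed on each convex piece and yields an error bound. They showed that the second need not imply the first for sets in $\R^3$. They also conjectured that the first may fail to give an error bound, and left this open even for MPEC. Xiao and Ye \cite{xiao} treated unions of subspaces, where the two conditions coincide. It is thus natural to look for the condition that underlies both.

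To explain our answer, consider inequalities $g(x)\le0$ that are all active at $\bar x$. RCPLD can be read as follows: whenever $\lambda\ge0$ and $\nabla g(\bar x)^T\lambda=0$, the gradients $\{\nabla g_i(x)\}_{\lambda_i>0}$ have constant rank near $\bar x$. The support of $\lambda$ describes the face of the negative orthant on which $\langle\lambda,\cdot\rangle$ is maximal. For a nonconvex $\Gamma$ we replace this face by a flat piece of $\Gamma$ along which $\langle\lambda,\cdot\rangle$ has a {\em local} maximum that is strict in the transversal directions. The exposed constant rank condition (ECRC) tests the rank on these pieces and nowhere else.

Our contributions are the following.
\begin{itemize}
\item ECRC is necessary and sufficient for the uniform error bound, and the best constant is either infinite or equal to that of the linearization at $\bar x$ (Theorem \ref{main}). For (\ref{ds}) this needs only $C^1$ data. For (\ref{ge}) sufficiency uses definability, and Example \ref{wild} shows that $C^\infty$ data are not enough.
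\item For (\ref{ds}), ECRC is equivalent to a uniform bound on M-multipliers. It is also equivalent to AM-regularity \cite{amrs,meh} for all small right-hand sides, a closedness property that involves no constant (Theorem \ref{equiv}).
\item Each of MPDC-RCPLD and MPDC-PRCPLD implies ECRC, and ECRC can hold when both fail (Theorem \ref{rcpld}, Example \ref{strict}). In particular, for smooth data MPEC-RCPLD gives an error bound without strict complementarity.
\item For variational inequalities ECRC becomes a condition on pairs of faces (Theorem \ref{vi}). For analytic convex minimization it shows that the structure assumed by Luo and Tseng \cite{lt}, restricted to one face, is necessary for a uniform error bound (Corollary \ref{luo}).
\end{itemize}

Some of the ideas have precedents. Testing the rank on the support of abnormal multipliers underlies the condition CRSC for nonlinear programs \cite{crsc}. The link between error bounds and the slope of the residual is classical; see \cite{ahps} for a recent form. The use of the rank theorem in Lemma \ref{secant}(a) resembles \cite[Lemma 3.5]{zllx}, which treats equations on a convex set. What allows us to handle nonconvex sets is Lemma \ref{range}.

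Section 2 collects facts on disjunctive cones and linearized systems. Section 3 defines ECRC and proves the main theorem. Section 4 relates it to M-stationarity and RCPLD. Section 5 contains the applications, and Section 6 concludes.

Norms are Euclidean, $\mathbb B_\delta(w)$ is the open ball, and $d_X$ is the distance to $X$, with $d_\emptyset=\infty$. We write $T_X$, $\widehat\N_X$ and $\N_X$ for the tangent, regular normal and limiting normal cones \cite{rw}, $K^\circ$ for the polar cone, and $\ri$ for the relative interior. The Jacobian of $\Phi$ is $\nabla\Phi$. Throughout,
$$\Psi(x,y):=\Phi(x)-y,\qquad \bar y:=\Phi(\bar x),\qquad \bar w:=(\bar x,\bar y)\in\Omega,\qquad B:=\nabla\Psi(\bar w),$$
so that $B(u,v)=\nabla\Phi(\bar x)u-v$.

\section{Preliminaries}
A {\em disjunctive cone} $T$ is a finite nonempty union of convex polyhedral cones. Its lineality space is the subspace $\lin T:=\{a: T+\R a=T\}\subseteq T$. We put
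$$\T(T):=\{T_T(t):t\in T\}.$$

Let $X=\bigcup_r C_r$ be a disjunctive set and $w\in X$. The cone $T:=T_X(w)$ is the union of the cones $T_{C_r}(w)$ with $w\in C_r$. Hence $X$ has only finitely many tangent cones, and it coincides with $w+T$ near $w$. Consequently, for $t\in T$,
\begin{equation}\label{local}
w+st\in X\quad\mbox{and}\quad T_X(w+st)=T_T(t)\qquad\mbox{for all small }s>0 .
\end{equation}
The tangent cones of $X$ that occur in any sufficiently small neighborhood of $w$ are exactly the members of $\T(T)$. Applying (\ref{local}) to a disjunctive cone $T$ shows that $\T(T')\subseteq\T(T)$ for all $T'\in\T(T)$. Since $T_C(t)=C+\R t$ for a convex polyhedral cone $C\ni t$, we also have
\begin{equation}\label{linincl}
\lin T+\R t\subseteq\lin T_T(t)\qquad\mbox{for all }t\in T.
\end{equation}
We abbreviate $\T:=\T(T_\Omega(\bar w))$.

\begin{defn}[Exposed cone]
A linear functional $\ell$ {\em exposes} a disjunctive cone $T$ if $\ell\ge0$ on $T$ and $T\cap\ker\ell=\lin T$. A disjunctive cone $T\subseteq\R^d\times\R^p$ is {\em $B$-exposed} if it is exposed by $t\mapsto\langle\eta,Bt\rangle$ for some $\eta\in\R^p$.
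\end{defn}
The choice $\eta=0$ is allowed, so every subspace is $B$-exposed.

\begin{lemma}\label{expose}
A linear functional $\ell$ that is nonnegative on a disjunctive cone $T$ exposes some $T'\in\T(T)$.
\end{lemma}
{\bf Proof.} Among all $t\in T\cap\ker\ell$, choose one for which $T':=T_T(t)$ has a lineality space of largest dimension. Since $t$ minimizes $\ell$ on $T$, we have $\ell\ge0$ on $T'$, and so $\ell=0$ on $\lin T'$. Let $t'\in T'\cap\ker\ell$. By (\ref{local}), for small $s>0$ the point $t+st'$ lies in $T\cap\ker\ell$ and the tangent cone of $T$ there is $T_{T'}(t')$. By (\ref{linincl}) its lineality space contains $\lin T'+\R t'$. Maximality gives $t'\in\lin T'$. \BOX

\begin{lemma}\label{range}
Let $T\subseteq\R^d\times\R^p$ be a disjunctive cone. If $\xi\in B(\lin T')$ for every $B$-exposed $T'\in\T(T)$, then $\xi\in BT$.
\end{lemma}
{\bf Proof.} The disjunctive cone $BT$ is closed, so some $t\in T$ minimizes $\|Bt-\xi\|$. Put $\zeta:=Bt-\xi$. The functional $\langle\zeta,B\,\cdot\rangle$ is nonnegative on $T_T(t)$. This cone contains $\pm t$, so $\langle\zeta,Bt\rangle=0$. By Lemma \ref{expose} the functional exposes some $T'\in\T(T_T(t))\subseteq\T(T)$. Since $\xi\in B(\lin T')$, we get $\langle\zeta,\xi\rangle=0$. Hence $\|\zeta\|^2=\langle\zeta,Bt-\xi\rangle=0$. \BOX

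We next define the constants to be compared.

\begin{defn}[Uniform error bound]
For $w=(z,y)\in\Omega$, let $\kappa(w)\in[0,\infty]$ be the infimum of all $\kappa>0$ for which (\ref{eb}) holds with $b=\Psi(w)$. Put
$$\bar\kappa:=\inf_{\delta>0}\ \sup\{\kappa(w):w\in\Omega\cap\mathbb B_\delta(\bar w)\}.$$
The {\em uniform error bound} holds at $\bar x$ if $\bar\kappa<\infty$.
\end{defn}

For $A\in\R^{p\times d}$ and a disjunctive cone $T\subseteq\R^d\times\R^p$, let $\mu(A,T)$ be the smallest $\mu\ge0$ such that
$$\min\{\|u'-u\|:(u',Au')\in T\}\le\mu\|Au-v\|\qquad\mbox{for all }(u,v)\in T.$$
It is finite by Hoffman's lemma, applied to each convex piece of $T$. The number
$$\bar\mu:=\max_{T\in\T}\mu(\nabla\Phi(\bar x),T)<\infty$$
depends on $\Phi$ only through $\Phi(\bar x)$ and $\nabla\Phi(\bar x)$.

\begin{lemma}\label{linear}
{\rm(i)} $\mu(\nabla\Phi(z),T_\Omega(w))\le\kappa(w)$ for every $w=(z,y)\in\Omega$.\\
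{\rm(ii)} $\bar\mu\le\bar\kappa$.\\
{\rm(iii)} If $T\in\T$ and $\xi\in BT$, then $\xi=B(u,v)$ for some $(u,v)\in T$ with $\|u\|\le\bar\mu\|\xi\|$.
\end{lemma}
{\bf Proof.} (i) Let $\kappa>\kappa(w)$, $b:=\Psi(w)$, $A:=\nabla\Phi(z)$ and $(u,v)\in T_\Omega(w)$. For small $s>0$ we have $y+sv\in\Gamma(z+su)$. So (\ref{eb}) gives $x_s\in\F(b)$ with
$$\|x_s-z-su\|\le\kappa s\|Au-v\|+o(s).$$
Let $u'$ be a cluster point of $(x_s-z)/s$ as $s\downarrow0$. Then $\|u'-u\|\le\kappa\|Au-v\|$. Moreover $(u',Au')\in T_\Omega(w)$, because $(x_s,\Phi(x_s)-b)\in\Omega$.

(ii) Let $\kappa>\bar\kappa$, $T\in\T$ and $(u,v)\in T$. Take $(x^k,y^k)\to\bar w$ in $\Omega$ with tangent cone $T$, and put $A_k:=\nabla\Phi(x^k)$. By (i), for large $k$ there is $u^k$ with $(u^k,A_ku^k)\in T$ and $\|u^k-u\|\le\kappa\|A_ku-v\|$. A cluster point of $\{u^k\}$ shows that $\mu(\nabla\Phi(\bar x),T)\le\kappa$.

(iii) Among all $t=(u,v)\in T$ with $Bt=\xi$, choose one with least $\|u\|$. The cone $T_T(t)$ belongs to $\T$ and contains $-t$. So there is $t'=(u',v')\in T_T(t)$ with $Bt'=0$ and $\|u'+u\|\le\bar\mu\|\xi\|$. For small $s>0$ we have $t+st'\in T$ and $B(t+st')=\xi$. Minimality gives $\langle u,u'\rangle\ge0$, whence $\|u\|\le\|u+u'\|\le\bar\mu\|\xi\|$. \BOX

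We shall use two elementary facts about matrices $B_k\to B_0$ and a subspace $L$. First, $\dim B_kL\ge\dim B_0L$ for large $k$. Second, if these dimensions are equal, then the orthogonal projectors onto $B_kL$ converge to the one onto $B_0L$.

``Definable'' refers to an o-minimal structure on the real field. Semialgebraic maps are definable, and a real analytic map is definable near each point. We need only the curve selection lemma and the monotonicity theorem \cite{dm}. The former says that a point in the closure of a definable set is the limit, as $s\downarrow0$, of a definable curve in that set. The latter says that a definable function of $s>0$ is $C^1$ and monotone for small $s$.

\section{ECRC as a characterization of the uniform error bound}

\begin{defn}[ECRC]\label{ecrc}
The {\em exposed constant rank condition} holds at $\bar x$ for (\ref{ge}) if there is $\delta>0$ such that
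\begin{equation}\label{rank}
\dim\nabla\Psi(w)(\lin T)=\dim B(\lin T)
\end{equation}
for every $w\in\Omega\cap\mathbb B_\delta(\bar w)$ whose tangent cone $T=T_\Omega(w)$ is $B$-exposed.
\end{defn}
There is one rank test for each $B$-exposed member of the finite family $\T$. Whether a given cone is $B$-exposed is a linear feasibility problem in $\eta$.

\begin{thm}\label{main}
Let $\Phi$ be continuously differentiable.
\begin{itemize}
\item[{\rm(i)}] If ECRC fails at $\bar x$, then $\bar\kappa=\infty$.
\item[{\rm(ii)}] Suppose that $\Gamma(\cdot)$ is constant, or that $\Phi$ is definable near $\bar x$. If ECRC holds at $\bar x$, then $\bar\kappa=\bar\mu<\infty$.
\end{itemize}
\end{thm}
An affine map always satisfies ECRC. So $\bar\mu$ is the value of $\bar\kappa$ for the system linearized at $\bar x$.

The proof needs two lemmas. The first is a standard variational argument.

\begin{lemma}\label{slope}
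Let $w^0\in\Omega$ and $0<c<\kappa(w^0)$. Then there are a cone $T$, a unit vector $\eta$ and points $w^j\to w^0$ in $\Omega$, with $T_\Omega(w^j)=T$ and $\Psi(w^j)\ne\Psi(w^0)$, such that
\begin{gather}
\frac{\Psi(w^j)-\Psi(w^0)}{\|\Psi(w^j)-\Psi(w^0)\|}\to\eta,\label{sec}\\
c\,\langle\eta,\nabla\Psi(w^0)(u,v)\rangle+\|u\|\ge0\qquad\mbox{for all }(u,v)\in T.\label{sl}
\end{gather}
\end{lemma}
{\bf Proof.} Write $w^0=(z,y^0)$ and $b:=\Psi(w^0)$. There are $z^j\to z$ with
$$c\,d_{\Gamma(z^j)}(\Phi(z^j)-b)<d_{\F(b)}(z^j)\le\|z^j-z\|.$$
The function $c\|\Psi(x,y)-b\|+\|x-z^j\|$ has bounded level sets, so it has a minimizer $w^j=(x^j,y^j)$ on $\Omega$. The minimum is less than $d_{\F(b)}(z^j)$. Therefore $w^j\to w^0$ and $x^j\notin\F(b)$, and the latter gives $\Psi(w^j)\ne b$. Let $\eta^j$ be the quotient in (\ref{sec}). By optimality,
$$c\,\langle\eta^j,\nabla\Psi(w^j)(u,v)\rangle+\|u\|\ge0\qquad\mbox{for all }(u,v)\in T_\Omega(w^j).$$
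Pass to a subsequence on which $T_\Omega(w^j)$ is constant and $\eta^j$ converges. \BOX

\begin{lemma}\label{secant}
Let $L$ be a subspace and $w^0\in S\subseteq w^0+L$. Assume one of the following:
\begin{itemize}
\item[{\rm(a)}] $\dim\nabla\Psi(w)L$ is constant for $w\in w^0+L$ near $w^0$;
\item[{\rm(b)}] $\dim\nabla\Psi(w)L$ is constant for $w\in S$, and $S$ and $\Psi$ are definable near $w^0$.
\end{itemize}
If $w^j\in S$, $w^j\to w^0$ and (\ref{sec}) holds, then $\eta\in\nabla\Psi(w^0)L$.
\end{lemma}
{\bf Proof.} (a) By the rank theorem, $\Psi$ maps a neighborhood of $w^0$ in $w^0+L$ into a $C^1$ submanifold whose tangent space at $\Psi(w^0)$ is $\nabla\Psi(w^0)L$. The vector $\eta$ is tangent to it.

(b) Let $Q$ be the orthogonal projector onto $(\nabla\Psi(w^0)L)^\perp$, and suppose that $\|Q\eta\|>\varepsilon>0$. Then $w^0$ is in the closure of
$$\{w\in S:\ \|Q(\Psi(w)-\Psi(w^0))\|>\varepsilon\|\Psi(w)-\Psi(w^0)\|\}.$$
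Choose a definable curve $w(s)\to w^0$ in this set, and put $\gamma(s):=\Psi(w(s))-\Psi(w^0)$. For small $s>0$ the curve is $C^1$ and each coordinate $\gamma_i$ is monotone. Since $w'(s)\in L$, we have $\gamma'(s)\in\nabla\Psi(w(s))L$. These subspaces converge to $\nabla\Psi(w^0)L$, so $\|Q\gamma'(s)\|\le\varepsilon p^{-1/2}\|\gamma'(s)\|$ for small $s$. Hence
$$\|Q\gamma(s)\|\le\frac{\varepsilon}{\sqrt p}\sum_{i=1}^p\int_0^s|\gamma_i'(\tau)|\,d\tau=\frac{\varepsilon}{\sqrt p}\sum_{i=1}^p|\gamma_i(s)|\le\varepsilon\|\gamma(s)\|,$$
contrary to the choice of the curve. \BOX

\noindent{\bf Proof of Theorem \ref{main}.} (i) If ECRC fails, there are a $B$-exposed cone $T$ and points $w^k\to\bar w$ in $\Omega$ with tangent cone $T$ such that
$$\dim B_kL>r:=\dim BL,\qquad\mbox{where }L:=\lin T,\quad B_k:=\nabla\Psi(w^k).$$
Let $\sigma_k$ be the $(r+1)$-st largest singular value of the restriction of $B_k$ to $L$. Then $\sigma_k>0$ and $\sigma_k\to0$. Take corresponding unit singular vectors $a^k\in L$ and $\xi^k\in\R^p$, so that
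$$B_ka^k=\sigma_k\xi^k,\qquad\langle\xi^k,B_ka\rangle=\sigma_k\langle a^k,a\rangle\quad\mbox{for all }a\in L.$$
Along a subsequence, $\xi^k$ converges to a unit vector $\xi$ orthogonal to $BL$.

Suppose that $\bar\kappa<\kappa<\infty$. For large $k$, apply Lemma \ref{linear}(i) at $w^k$ to the two vectors $\mp a^k/\sigma_k\in T$. We obtain $t^k_\pm\in T\cap\ker B_k$ such that the $\R^d$-component of
$$e^k_\pm:=t^k_\pm\pm a^k/\sigma_k$$
has norm at most $\kappa$. Since $a^k\in\lin T$, we have $e^k_\pm\in T$. Since $B_ke^k_\pm=\pm\xi^k$, the $\R^p$-components are bounded too. Cluster points give $e_\pm\in T$ with $Be_\pm=\pm\xi$. Let $\langle\eta,B\,\cdot\rangle$ expose $T$. Then $\pm\langle\eta,\xi\rangle\ge0$, so $\langle\eta,Be_+\rangle=0$ and therefore $e_+\in L$. Thus $\xi\in BL$, a contradiction.

(ii) By Lemma \ref{linear}(ii), it suffices to show that $0<c<\bar\kappa$ implies $c\le\bar\mu$.

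Step 1: Choose $w^k\to\bar w$ in $\Omega$ with $\kappa(w^k)>c$. Lemma \ref{slope} at $w^k$ gives a cone $T_k$, a unit vector $\eta^k$, and points $w^{k,j}$ tending to $w^k$ as $j\to\infty$. Passing to a subsequence, we may assume that $T_k=T\in\T$ for all $k$ and that $\eta^k\to\eta$. Then $\|\eta\|=1$, and (\ref{sl}) gives
\begin{equation}\label{lim}
c\,\langle\eta,B(u,v)\rangle+\|u\|\ge0\qquad\mbox{for all }(u,v)\in T.
\end{equation}

Step 2: Let $T'=T_T(t)$ be any $B$-exposed member of $\T(T)$, and put $L:=\lin T'$. We show that $\eta\in BL$. For small $\delta>0$, let $S$ be the closure of
$$\{w\in\Omega\cap\mathbb B_\delta(\bar w):T_\Omega(w)=T'\}.$$
The set $S$ is semialgebraic. Since $\Omega$ coincides with $\bar w+T_\Omega(\bar w)$ near $\bar w$, (\ref{linincl}) gives $S\subseteq\bar w+L$. By ECRC and lower semicontinuity of the rank, $\dim\nabla\Psi(w)L\le\dim BL$ on $S$. The opposite inequality holds at all points near $\bar w$. So, if $\delta$ is small enough,
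\begin{equation}\label{onS}
\dim\nabla\Psi(w)L=\dim BL\qquad\mbox{for all }w\in S.
\end{equation}
If $\Gamma(\cdot)$ is constant, then $T_\Omega(x,y)$ does not depend on $x$, while $\nabla\Psi(x,y)$ does not depend on $y$. In that case the equality in (\ref{onS}) holds on a full neighborhood of $\bar w$.

Fix a large $k$. By (\ref{local}), the tangent cone of $\Omega$ at $w^{k,j}+st$ is $T'$ for all small $s>0$. Hence $w^{k,j}\in S$ for large $j$, and so $w^k\in S$. Lemma \ref{secant} applies at $w^k$, with (a) if $\Gamma(\cdot)$ is constant and with (b) if $\Phi$ is definable. It gives $\eta^k\in\nabla\Psi(w^k)L$. By (\ref{onS}) these subspaces converge to $BL$. Thus $\eta\in BL$.

Step 3: By Step 2 and Lemma \ref{range}, $-\eta\in BT$. Lemma \ref{linear}(iii) gives $(u,v)\in T$ with $B(u,v)=-\eta$ and $\|u\|\le\bar\mu$. Inserting this in (\ref{lim}) yields $c\le\bar\mu$. \BOX

\begin{remark}\rm
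For arbitrary $C^1$ data in (\ref{ge}), the same proof gives $\bar\kappa=\bar\mu$ if, for each $B$-exposed $T\in\T$, (\ref{rank}) holds at all $w\in\bar w+\lin T$ near $\bar w$. Uniformity is essential in part (i): the system $x_1=0$, $x_1x_2=0$ has an error bound at the origin but violates ECRC.
\end{remark}

\section{ECRC as a constraint qualification for disjunctive systems}
In this section $\Gamma(\cdot)\equiv\Gamma$. For $y\in\Gamma$ put $L(y):=\lin T_\Gamma(y)$. The cone $T_\Omega(x,y)=\R^d\times T_\Gamma(y)$ is $B$-exposed exactly when some $\eta$ satisfies
\begin{equation}\label{expo}
\nabla\Phi(\bar x)^T\eta=0,\qquad\eta\in L(y)^\perp,\qquad\langle\eta,v\rangle<0\quad\mbox{for all }v\in T_\Gamma(y)\setminus L(y).
\end{equation}
For a matrix $A$ and a subspace $L$ we have $\dim(A\R^d+L)=\dim L+\dim A^TL^\perp$. So ECRC reads as follows:
\begin{quote}
for every $y\in\Gamma$ near $\bar y$ for which (\ref{expo}) has a solution $\eta$, the dimension of $\nabla\Phi(x)^TL(y)^\perp$ is constant for $x$ near $\bar x$.
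\end{quote}

Put $\mathcal M(x,y):=\nabla\Phi(x)^T\N_\Gamma(y)$ for $y\in\Gamma$, and let $b=\Psi(x,y)$. The point $x$ is M-stationary for minimizing $f$ over $\F(b)$ if $-\nabla f(x)\in\mathcal M(x,y)$. Outer semicontinuity of $\mathcal M$ at $(x,y)$ is the {\em AM-regularity} of (\ref{ds}) at $x$ for this $b$ \cite{meh}. It says that limits of approximately M-stationary points are M-stationary, whatever the objective. For nonlinear programs it is the cone-continuity property of \cite{amrs}.

\begin{thm}\label{equiv}
For the system (\ref{ds}) with $C^1$ data, the following are equivalent.
\begin{itemize}
\item[{\rm(i)}] ECRC holds at $\bar x$.
\item[{\rm(ii)}] The uniform error bound holds at $\bar x$.
\item[{\rm(iii)}] There is $\kappa>0$ with the following property for all $(x,y)\in\R^d\times\Gamma$ near $\bar w$. If $x$ is a local minimizer of a $C^1$ function $f$ over $\F(\Psi(x,y))$, then
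$$\nabla f(x)+\nabla\Phi(x)^T\eta=0\quad\mbox{for some }\eta\in\N_\Gamma(y)\mbox{ with }\|\eta\|\le\kappa\|\nabla f(x)\|.$$
\item[{\rm(iv)}] $\mathcal M$ is outer semicontinuous at every point of $\R^d\times\Gamma$ near $\bar w$.
\item[{\rm(v)}] For every $y\in\Gamma$ near $\bar y$, \ $\limsup_{x\to\bar x}\nabla\Phi(x)^T\widehat\N_\Gamma(y)\subseteq\nabla\Phi(\bar x)^TL(y)^\perp$.
\end{itemize}
In this case (iii) holds with every $\kappa>\bar\mu$.
\end{thm}
{\bf Proof.} (i)$\Rightarrow$(ii) is Theorem \ref{main}, which also gives $\bar\kappa=\bar\mu$.

(ii)$\Rightarrow$(iii). This is the usual exact penalty argument. Let $\kappa>\bar\kappa$, let $(x,y)$ be so close to $\bar w$ that $\kappa(x,y)<\kappa$, and put $b:=\Psi(x,y)$. Every $\rho>\|\nabla f(x)\|$ is a Lipschitz constant of $f$ near $x$. So $x$ is an unconstrained local minimizer of $f+\rho\kappa\,d_\Gamma(\Phi(\cdot)-b)$. By \cite[Example 8.53, Theorem 10.6]{rw} there is a multiplier $\eta\in\N_\Gamma(y)$ with $\|\eta\|\le\rho\kappa$. Let $\rho\downarrow\|\nabla f(x)\|$.

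(iii)$\Rightarrow$(iv). Let $(x^k,y^k)\to(x,y)$, a point near $\bar w$, and let $v^k\in\mathcal M(x^k,y^k)$ converge to $v$. The set $\Gamma$ has finitely many regular normal cones. So, after moving $y^k$ by less than $1/k$, we may assume that $v^k\in\nabla\Phi(x^k)^T\widehat\N_\Gamma(y^k)$. Then $v^k$ is a regular normal to $\F(\Psi(x^k,y^k))$ at $x^k$. Hence $v^k=-\nabla f_k(x^k)$ for a $C^1$ function $f_k$ that has a local minimum on this set at $x^k$ \cite[Theorems 6.14 and 6.11]{rw}. By (iii), $v^k=\nabla\Phi(x^k)^T\eta^k$ for a bounded sequence $\eta^k\in\N_\Gamma(y^k)$. Since $\N_\Gamma$ has a closed graph, $v\in\mathcal M(x,y)$.

(iv)$\Rightarrow$(v). By (\ref{linincl}), $\widehat\N_\Gamma(y)\subseteq\N_\Gamma(y)\subseteq L(y)^\perp$.

(v)$\Rightarrow$(i). Suppose that ECRC fails. Then there are $y\in\Gamma$ as close to $\bar y$ as we wish, $\eta$ satisfying (\ref{expo}), and $x^k\to\bar x$ such that
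$$\dim A_k^TL^\perp>\dim E,\qquad\mbox{where }A_k:=\nabla\Phi(x^k),\quad L:=L(y),\quad E:=\nabla\Phi(\bar x)^TL^\perp.$$
Let $P$ be the orthogonal projector onto $E$, and let $Z_k$ be the kernel of $PA_k^T:L^\perp\to E$. These maps converge to a surjective map that annihilates $\eta$. Hence there are $\eta^k\in Z_k$ with $\eta^k\to\eta$. The codimension of $Z_k$ in $L^\perp$ is at most $\dim E$, so $A_k^T$ does not vanish on $Z_k$. Perturbing $\eta^k$ slightly within $Z_k$, we may assume that $A_k^T\eta^k\ne0$.

We have $T_\Gamma(y)=L+(T_\Gamma(y)\cap L^\perp)$, and $\langle\eta,\cdot\rangle$ is negative on the compact set of unit vectors in $T_\Gamma(y)\cap L^\perp$. Therefore $\eta^k\in\widehat\N_\Gamma(y)$ for large $k$. The unit vectors $A_k^T\eta^k/\|A_k^T\eta^k\|$ thus lie in $A_k^T\widehat\N_\Gamma(y)$ and are orthogonal to $E$. Any cluster point contradicts (v). \BOX

AM-regularity for $b=0$ alone gives no error bound. For example, the system $x_1\le0$, $(x_1+x_2^2)^3\le0$ is AM-regular at the origin. At $(0,s)$ its residual is $s^6$, while the distance to the solution set is of order $s^2$.

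We now turn to the conditions of Xu and Ye. Consider the system
\begin{equation}\label{xy}
g(x)\le0,\qquad h(x)=0,\qquad\Phi_i(x)\in\Gamma_i,\quad i=1,\dots,l,
\end{equation}
with $C^1$ data and disjunctive sets $\Gamma_i$. It is (\ref{ds}) with $b=0$, $\Phi=(g,h,\Phi_1,\dots,\Phi_l)$ and $\Gamma=\R^n_-\times\{0\}^m\times\prod_i\Gamma_i$. Let $\bar I_g:=\{i:g_i(\bar x)=0\}$.

We recall \cite[Definitions 3.1 and 4.1]{xy} for such data. Write $\mathcal G(\A^I,\A^E):=\cone\A^I+\spn\A^E$. For each of the cones $\widehat\N_{\Gamma_i}(y_i)$ with $y_i$ near $\Phi_i(\bar x)$, fix a minimal representation of this form by finite sets of generators. Let $\A^I_{\Gamma_i}$ and $\A^E_{\Gamma_i}$ be the respective unions of these sets. Let $\{\nabla h_j(\bar x)\}_{j\in J}$ be a basis of $\spn\{\nabla h_j(\bar x)\}_{j=1}^m$. {\em MPDC-RCPLD} requires that $\nabla h$ have constant rank near $\bar x$, together with the following implication. Suppose that
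\begin{equation}\label{dep}
0=\sum_{i\in I}\lambda^g_i\nabla g_i(\bar x)+\sum_{j\in J}\lambda^h_j\nabla h_j(\bar x)+\sum_{i=1}^l\nabla\Phi_i(\bar x)^T\eta_i,
\end{equation}
where $I\subseteq\bar I_g$, $\lambda^g\ge0$, $\eta_i\in\N_{\Gamma_i}(\Phi_i(\bar x))$ and $(\lambda^g,\lambda^h,\eta)\ne0$. If $\eta_i=0$, let $\A_i=\emptyset$. Otherwise let $\A_i=\A_i^I\cup\A_i^E$ be any linearly independent set with $\A_i^I\subseteq\A^I_{\Gamma_i}$, $\A_i^E\subseteq\A^E_{\Gamma_i}$ and $\eta_i\in\mathcal G(\A_i^I,\A_i^E)\subseteq\N_{\Gamma_i}(\Phi_i(\bar x))$. Then, whenever $\bar x\ne x^k\to\bar x$, the family
\begin{equation}\label{fam}
\{\nabla g_i(x^k)\}_{i\in I}\cup\{\nabla h_j(x^k)\}_{j\in J}\cup\{\nabla\Phi_i(x^k)^T\beta\}_{\beta\in\A_i,\ 1\le i\le l}
\end{equation}
is linearly dependent for large $k$. {\em MPDC-PRCPLD} requires MPDC-RCPLD for every subsystem obtained by replacing each $\Gamma_i$ with one of its convex pieces containing $\Phi_i(\bar x)$.

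\begin{thm}\label{rcpld}
Each of MPDC-RCPLD and MPDC-PRCPLD implies ECRC for (\ref{xy}). Hence each implies the uniform error bound, with $\bar\kappa=\bar\mu$.
\end{thm}
{\bf Proof.} Assume MPDC-RCPLD. We verify Theorem \ref{equiv}(v) by the Carath\'eodory argument of \cite{ahss,xy}. Fix $y\in\Gamma$ near $\bar y$. Let $x^k\to\bar x$, and let $v^k\in\nabla\Phi(x^k)^T\widehat\N_\Gamma(y)$ converge to $v$. We may assume that $x^k\ne\bar x$. For large $k$, $\{\nabla h_j(x^k)\}_{j\in J}$ is a basis of $\spn\{\nabla h_j(x^k)\}_{j=1}^m$.

By Carath\'eodory's lemma in the form \cite[Lemma 1]{ahss}, $v^k$ is a combination of a linearly independent family (\ref{fam}). Here $I$ consists of indices at which the $g$-component of $y$ vanishes, $\A_i^I$ and $\A_i^E$ consist of generators of $\widehat\N_{\Gamma_i}(y_i)$, and the coefficients belonging to $I$ and $\A_i^I$ are nonnegative. Along a subsequence these sets do not depend on $k$. Each $\A_i$ is linearly independent, because its image under $\nabla\Phi_i(x^k)^T$ is.

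Suppose that the coefficient vectors are unbounded. Normalizing and passing to a limit gives (\ref{dep}) with
$$\eta_i\in\mathcal G(\A_i^I,\A_i^E)\subseteq\widehat\N_{\Gamma_i}(y_i)\subseteq\N_{\Gamma_i}(\Phi_i(\bar x)).$$
By independence of the sets $\A_i$, we have $(\lambda^g,\lambda^h,\eta)\ne0$. MPDC-RCPLD then makes a subfamily of (\ref{fam}) dependent, a contradiction. So the coefficients are bounded, and $v\in\nabla\Phi(\bar x)^T\widehat\N_\Gamma(y)\subseteq\nabla\Phi(\bar x)^TL(y)^\perp$.

Now assume MPDC-PRCPLD. By the first part, the uniform error bound holds for each convex piece of $\Gamma$ that contains $\bar y$. We combine these bounds as in \cite[Theorem 4.1]{xy}. Let $(z,y)\in\R^d\times\Gamma$ be near $\bar w$, and put $b:=\Psi(z,y)$. For $x$ near $z$, the distance $d_\Gamma(\Phi(x)-b)$ is attained on a piece that contains $y$, and hence $\bar y$. The solution set for that piece contains $z$ and lies in $\F(b)$. Thus $\kappa(z,y)$ is at most the largest of the corresponding constants of these pieces. So $\bar\kappa<\infty$, and ECRC follows from Theorem \ref{main}(i). \BOX

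\begin{remark}\rm
Xu and Ye \cite[Section 5]{xy} also ask whether their MPDC-CPLD implies quasi-normality in the sense of \cite{bch}. It does not. Take $\Phi(x)=(x^2,x)$, $\Gamma=\{y:y_1+|y_2|\le0\}$ and $\bar x=0$. The nonzero abnormal multipliers are the positive multiples of $\eta=(1,0)$. They need both generators $(1,\pm1)$, and two vectors in $\R$ are always dependent, so MPDC-CPLD holds. But $\eta\in\widehat\N_\Gamma(0)$ and $\eta_1x^2>0$ for $x\ne0$, so quasi-normality fails.
\end{remark}

\section{Applications to ortho-disjunctive systems and variational inequalities}
\subsection{ECRC for MPECs, MPVCs and MPSCs}
Let $\Phi_i=(G_i,H_i)$ in (\ref{xy}), and let each $\Gamma_i$ be one of
\begin{gather*}
\Gamma_E:=(\R_+\times\{0\})\cup(\{0\}\times\R_+),\qquad\Gamma_V:=(\R_-\times\R_+)\cup(\R\times\{0\}),\\
\Gamma_S:=(\R\times\{0\})\cup(\{0\}\times\R).
\end{gather*}
A constraint with $\Phi_i(\bar x)\ne0$ is locally an equality, an inequality or void. We absorb such constraints into $g$ and $h$, and assume that $\Phi_i(\bar x)=0$ for all $i$. Consider multipliers $\lambda$, possibly zero, with $\lambda^g\ge0$ and
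\begin{equation}\label{abn}
0=\sum_{i\in\bar I_g}\lambda_i^g\nabla g_i(\bar x)+\sum_{j=1}^m\lambda_j^h\nabla h_j(\bar x)+\sum_{i=1}^l\big(\lambda_i^G\nabla G_i(\bar x)+\lambda_i^H\nabla H_i(\bar x)\big).
\end{equation}
A {\em selection} for $\lambda$ chooses, for every $i$, a column of the following table whose condition is met.
\begin{center}
\begin{tabular}{c|cccc}
&neither&$G_i$ only&$H_i$ only&$G_i$ and $H_i$\\ \hline
$\Gamma_E$&never&$\lambda_i^H=0$&$\lambda_i^G=0$&$\lambda_i^G<0,\ \lambda_i^H<0$\\
$\Gamma_V$&$\lambda_i^G=\lambda_i^H=0$&$\lambda_i^G>0,\ \lambda_i^H=0$&$\lambda_i^G=0$&never\\
$\Gamma_S$&never&$\lambda_i^H=0$&$\lambda_i^G=0$&never
\end{tabular}
\end{center}

\begin{proposition}\label{ortho}
The properties in Theorem \ref{equiv} hold if and only if the following is true for every such $\lambda$ and every selection for it. The family consisting of $\{\nabla g_i(x)\}_{\lambda_i^g>0}$, $\{\nabla h_j(x)\}_{j=1}^m$ and the gradients of the selected functions has constant rank near $\bar x$.
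\end{proposition}
{\bf Proof.} Tangent cones and lineality spaces of products of disjunctive sets are computed factor by factor, and so are the last two conditions in (\ref{expo}). A tangent cone $\R$ requires a zero multiplier and contributes nothing to $L(y)^\perp$. The cone $\R_-$ requires a positive multiplier, and $\{0\}$ allows any multiplier; both contribute their coordinate.

The tangent cones of $\Gamma_E$ and $\Gamma_S$ are the two axes and the set itself. Those of $\Gamma_V$ are $\R^2$, $\R_-\times\R$, $\R\times\R_+$, $\R\times\{0\}$ and $\Gamma_V$. The cones $\Gamma_V$ and $\Gamma_S$ contain a line but have trivial lineality space, so they are never exposed. The other cones give the table. \BOX

For $l=0$ this condition is RCPLD. Indeed, $\lambda=0$ gives the constant rank of $\nabla h$. A nontrivial relation (\ref{dep}) makes the rank of the tested family smaller than $|\{i:\lambda_i^g>0\}|+|J|$, and constant rank then makes (\ref{fam}) dependent. The converse is Theorem \ref{rcpld}. For nonconvex $\Gamma$ the condition is strictly weaker than both extensions of RCPLD.

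\begin{example}\label{strict}\rm
Let $\bar x=0\in\R^3$ and consider the equilibrium system
$$0\le x_1\perp x_1+x_2^2\ge0,\qquad0\le x_3\perp x_3\ge0,\qquad0\le x_3^2\perp x_3\ge0.$$
Equation (\ref{abn}) forces $\lambda_1^G+\lambda_1^H=0$, so exactly one function of the first pair is selected. The selected gradients of the other two pairs span the $x_3$-axis. Every tested family has rank two, so ECRC holds.

MPDC-RCPLD fails, because $\nabla G_3(0)=0$ while $\nabla G_3(x)\ne0$ for $x_3\ne0$. MPDC-PRCPLD fails too. A subsystem containing $x_1\ge0$, $x_1+x_2^2=0$ has solution set $\{0\}$ and residual $s^2$ at $(0,s,0)$, so it has no error bound.
\end{example}

\subsection{ECRC for variational inequalities}
Let $p=d$, let $C\subseteq\R^d$ be a convex polyhedron, and consider
\begin{equation}\label{vieq}
b\in\Phi(x)+\N_C(x).
\end{equation}
This is (\ref{ge}) with $\Gamma(x)=-\N_C(x)$. Let $M:=\nabla\Phi(\bar x)$, and let $\bar D\ni\bar x$ be the face of $C$ on which $\langle\Phi(\bar x),\cdot\rangle$ is minimal. For a face $D$, let $P_D$ be the orthogonal projector onto $\spn(D-D)$. Call a pair of faces with $\bar x\in D\subseteq D'\subseteq\bar D$ {\em admissible} if, for $K:=\cone(D'-D)$,
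\begin{equation}\label{adm}
M^T\zeta\in\ri K^\circ\qquad\mbox{for some }\zeta\in\ri K.
\end{equation}
The same cones $K$ occur in the critical face condition of Dontchev and Rockafellar \cite{dr} for strong regularity.

\begin{thm}\label{vi}
ECRC holds at $\bar x$ for (\ref{vieq}) if and only if, for every admissible pair,
$$\rank\big(P_{D'}\nabla\Phi(x)P_D\big)\mbox{ is constant for $x\in D$ near $\bar x$}.$$
If $\Phi$ is definable near $\bar x$, this is equivalent to the uniform error bound. If $\langle\zeta,M\zeta\rangle\ge0$ for all $\zeta$, the admissible pairs are exactly those with $D=D'$.
\end{thm}
{\bf Proof.} Given $(x,y)\in\Omega$, let $D$ be the face with $x\in\ri D$, and let $D'\supseteq D$ be the face on which $\langle y,\cdot\rangle$ is minimal. Since there are finitely many faces, $\bar x\in D\subseteq D'\subseteq\bar D$ when $(x,y)$ is near $\bar w$. Conversely, every such pair arises from any $x\in\ri D$ and $y=\bar y+sy'$, where $s>0$ and $D'$ is the set of minimizers of $\langle y',\cdot\rangle$ on $C$.

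The critical cone $T_C(x)\cap y^\perp$ equals $K=\cone(D'-D)$. It satisfies $\lin K=\spn(D-D)$ and $\spn K=\spn(D'-D')$. By the Reduction Lemma of \cite{dr},
$$T:=T_\Omega(x,y)=\{(u,v):u\in K,\ -v\in K^\circ,\ \langle u,v\rangle=0\}.$$
Hence $\lin T=\lin K\times K^\perp$ and
$$\dim\nabla\Psi(x,y)(\lin T)=\dim K^\perp+\rank\big(P_{D'}\nabla\Phi(x)P_D\big).$$
The cone $T$ contains $K\times\{0\}$ and $\{0\}\times(-K^\circ)$, and lies in their sum. So $(u,v)\mapsto\langle\eta,Mu-v\rangle$ exposes $T$ exactly when $\langle M^T\eta,\cdot\rangle$ exposes $K$ and $\langle\eta,\cdot\rangle$ exposes $K^\circ$. A functional $\langle a,\cdot\rangle$ exposes a convex polyhedral cone exactly when $-a$ is in the relative interior of its polar. This gives (\ref{adm}) with $\zeta=-\eta$.

ECRC therefore says that, for each admissible pair, the rank at $x\in\ri D$ near $\bar x$ equals the rank at $\bar x$. By lower semicontinuity this extends to $x\in D$ near $\bar x$. The second assertion is Theorem \ref{main}.

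Finally, if $D=D'$, then $K$ is a subspace and $\zeta=0$ satisfies (\ref{adm}). If $D\ne D'$, then $\ri K$ does not meet $\lin K$, and (\ref{adm}) forces $\langle M^T\zeta,\zeta\rangle<0$. \BOX

The last assertion covers monotone problems, such as KKT systems of convex programs. We apply it to convex minimization, where $\F(b)$ is the set of minimizers of a tilted function $\varphi-\langle b,\cdot\rangle$ over $C$. Luo and Tseng \cite{lt} proved their error bound for objectives of the form (\ref{ltform}) below.

\begin{corollary}\label{luo}
Let $\varphi:\R^d\to\R$ be convex and real analytic, let $\bar x$ minimize $\varphi$ over $C$, and let $\Phi=\nabla\varphi$. The uniform error bound holds at $\bar x$ if and only if
\begin{equation}\label{ltform}
\varphi(x)=\theta(Ex)+\langle q,x\rangle\qquad\mbox{on the affine hull of }\bar D
\end{equation}
for a matrix $E$, a vector $q$ and a $C^2$ function $\theta$ with $\nabla^2\theta(E\bar x)$ positive definite. Here $E$ may have no rows, in which case $\theta$ is a constant.
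\end{corollary}
{\bf Proof.} Assume (\ref{ltform}). For a face $D\subseteq\bar D$ and $x\in D$ near $\bar x$, the matrix $P_D\nabla^2\varphi(x)P_D=(EP_D)^T\nabla^2\theta(Ex)EP_D$ has the rank of $EP_D$. So Theorem \ref{vi} gives the uniform error bound.

Conversely, assume the uniform error bound, and translate so that $\bar x=0$. Let $\psi$ be the restriction of $\varphi$ to $V:=\spn\bar D$. Put $q:=\nabla\psi(0)$ and $N:=\ker\nabla^2\psi(0)\subseteq V$. By Theorem \ref{vi} with $D=D'=\bar D$, the Hessian $\nabla^2\psi$ has constant rank $r$ on $\bar D$ near $0$. Its minors of order $r+1$ vanish on a nonempty open subset of $V$, hence everywhere. So the rank is $r$ on a neighborhood of $0$ in $V$.

By the rank theorem, $Z:=\{x\in V:\nabla\psi(x)=q\}$ is near $0$ a manifold with tangent space $N$. It is also convex, being the set of minimizers of $\psi_0:=\psi-\langle q,\cdot\rangle$. Hence $Z\subseteq N$, and $Z$ is a neighborhood of $0$ in $N$. By analyticity $\psi_0$ is constant on $N$. By convexity it is constant on every translate of $N$ in $V$ \cite[Corollary 8.6.1]{roc}. Let the rows of $E$ be an orthonormal basis of $V\cap N^\perp$, and put $\theta(s):=\psi_0(E^Ts)$. \BOX

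We finally show that definability cannot be replaced by smoothness in Theorems \ref{main} and \ref{vi}.

\begin{example}\label{wild}\rm
Let $C=\R\times\R_+^2$ and $\bar x=0$. Put $\psi(s):=e^{-1/s^2}\sin(1/s)$, with $\psi(0):=0$. Let $a_1>a_2>\cdots$ be the positive solutions of $\sin(1/s)=-1$, and put $I_k:=(a_{k+1},a_k)$. Choose $\delta_k>0$ with $\psi<-\delta_k$ at both endpoints of $I_k$. Choose $\chi_k\in C^\infty(\R)$ with compact support in $I_k$ and equal to $1$ on $\{s\in I_k:\psi(s)\ge-\delta_k\}$. Choose $\rho\in C^\infty(\R)$ with support in $(-1,1)$ and $\rho(0)=1$. Define
$$\omega(x):=x_2+x_3-\psi(x_1),\qquad\phi(x):=\sum_k\varepsilon_k\chi_k(x_1)\rho(\omega(x)/\delta_k),\qquad\Phi:=(0,\ \omega+\phi,\ \omega-\phi).$$
If $\varepsilon_k>0$ decreases fast enough, the series converges uniformly with all its derivatives, and $\Phi\in C^\infty$.

If $x\in C$ and $\rho(\omega(x)/\delta_k)\ne0$, then $\psi(x_1)>-\delta_k$, so $\chi_k'(x_1)=0$. Hence $\nabla\phi=\alpha\nabla\omega$ on $C$, where $\alpha:=\partial\phi/\partial x_2$ vanishes at $0$. Thus, on $C$,
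$$\nabla\Phi(x)=(0,\ 1+\alpha(x),\ 1-\alpha(x))^T\,(-\psi'(x_1),\ 1,\ 1),$$
and $M$ is positive semidefinite. For $x\in D$ near $0$, the rank of $P_D\nabla\Phi(x)P_D$ is zero if $D$ is the $x_1$-axis, and one for the other three faces. So ECRC holds.

The open set $O_k:=I_k\times(0,\infty)^2$ contains no point of $\F(0)$. Such a point would satisfy $\omega=\phi=0$, whereas $\omega=0$ in $O_k$ gives $\psi(x_1)>0$ and $\phi=\varepsilon_k$. Take $s_k\in I_k$ with $\psi(s_k)>0$, and put $x^k:=(s_k,\psi(s_k)/2,\psi(s_k)/2)\to0$. The distance $r_k>0$ from $x^k$ to the complement of $O_k$ does not depend on $\{\varepsilon_k\}$, and the residual at $x^k$ is $\sqrt2\,\varepsilon_k$. With $\varepsilon_k\le r_k/k$, the error bound fails at $\bar x$ even for $b=0$.
\end{example}

\section{Conclusions}
For $C^1$ disjunctive systems, one finite rank condition characterizes the uniform error bound, the uniform boundedness of M-multipliers, and AM-regularity for all small right-hand sides. It follows from both RCPLD and the piecewise RCPLD, and no weaker condition can give any of the three properties. For definable data the same condition decides when Robinson's theorem extends locally to a nonlinear generalized equation, and the constant is then that of the linearization. Our results concern continuously differentiable data. They do not cover the merely Lipschitz inequality constraints that are also allowed in \cite{xy}.

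\begin{thebibliography}{99}\small
\bibitem{ahps} R. Andreani, G. Haeser, R.W. Prado and L.D. Secchin, Primal-dual global convergence of an augmented Lagrangian method under the error bound condition, Optimization Online, 2025, revised 2026.
\bibitem{ahss} R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, A relaxed constant positive linear dependence constraint qualification and applications, Math. Program. 135 (2012), 255--273.
\bibitem{crsc} R. Andreani, G. Haeser, M.L. Schuverdt and P.J.S. Silva, Two new weak constraint qualifications and applications, SIAM J. Optim. 22 (2012), 1109--1135.
\bibitem{amrs} R. Andreani, J.M. Mart\'inez, A. Ramos and P.J.S. Silva, A cone-continuity constraint qualification and algorithmic consequences, SIAM J. Optim. 26 (2016), 96--110.
\bibitem{bch} M. Benko, M. \v{C}ervinka and T. Hoheisel, Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs, arXiv:1906.08337.
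\bibitem{cl} N.H. Chieu and G.M. Lee, Constraint qualifications for mathematical programs with equilibrium constraints and their local preservation property, J. Optim. Theory Appl. 163 (2014), 755--776.
\bibitem{dr} A.L. Dontchev and R.T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. 6 (1996), 1087--1105.
\bibitem{dm} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497--540.
\bibitem{go} H. Gfrerer and J.V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, arXiv:2106.00519.
\bibitem{gzl} L. Guo, J. Zhang and G.H. Lin, New results on constraint qualifications for nonlinear extremum problems and extensions, J. Optim. Theory Appl. 163 (2014), 737--754.
\bibitem{hof} A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
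\bibitem{lt} Z.-Q. Luo and P. Tseng, On the linear convergence of descent methods for convex essentially smooth minimization, SIAM J. Control Optim. 30 (1992), 408--425.
\bibitem{meh} P. Mehlitz, Asymptotic stationarity and regularity for nonsmooth optimization problems, arXiv:2006.09734.
\bibitem{rob} S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981), 206--214.
\bibitem{roc} R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{rw} R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{xiao} Z. Xiao and J.J. Ye, Optimality conditions and constraint qualifications for cardinality constrained optimization problems, arXiv:2209.08428.
\bibitem{xy} M. Xu and J.J. Ye, Relaxed constant positive linear dependence constraint qualification for disjunctive systems, arXiv:2204.09869.
\bibitem{zllx} S. Zuo, Q. Lin, W. Liu and Y. Xu, Constraint qualifications and regularity conditions for nonlinear constraint systems, arXiv:2611.00526.
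\end{thebibliography}
\end{document}
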